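# Sharp limits for pointwise confidence bands with a fixed exceptional set in Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to cope with bias in a nonparametric confidence band is to ask less of the band. Hall and Horowitz (2013) required only that, for each fixed regression function, asymptotic coverage be at least $1-\alpha$ outside a proportion $\xi$ of points. We determine how much this concession can save. The errors are Gaussian, the function ranges over a Hölder ball of smoothness $\beta$ on $\mathbb R^r$, and the exceptional set may depend on the function but not on the sample size $n$. Let $\alpha<1/2$ and $\xi<1$. If $\beta$ is not an integer, nothing is saved. The smallest worst-case constant multiplying the width $n^{-\beta/(2\beta+r)}$ is the same as for bands whose coverage is uniform in both the function and the point. Moreover, at that order of width, asymptotically exact coverage cannot be guaranteed on any set of positive measure. Both facts follow from a transfer theorem, which converts guarantees at some points for each function into guarantees at all points, uniformly in the function. If $\beta$ is an integer, exact coverage is possible almost everywhere with an arbitrarily small constant, but a smaller order of width cannot be guaranteed.

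## 1. Introduction

### 1.1. Motivation

Theory for the length of nonparametric confidence intervals usually assumes that coverage holds at a given point, uniformly over a class of functions. The intervals must then allow for the largest bias that the class permits. This can seem wasteful when drawing a band, since a particular curve is unlikely to be least favourable at many points.

Hall and Horowitz (2013) proposed calibrating a band so that it gives up on the most difficult points. Their Corollary 4.2 states a guarantee of the following form, for a band $\mathcal B_n$ over a region $\mathcal R$:

$$
\text{for each } g,\quad \liminf_{n\to\infty}P_g\{g(x)\in\mathcal B_n(x)\}\ge1-\alpha\quad\text{for a proportion at least } 1-\xi \text{ of } x\in\mathcal R. \tag{1.1}
$$

This weakens the usual requirement in two ways. The function is fixed before the limit is taken, and the points that are covered may change with the function. Lower bounds for uniformly valid intervals therefore do not apply. We ask how narrow any band satisfying (1.1) can be, and whether its coverage can be made exact.

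### 1.2. Features of the results

We work with Gaussian errors and a Hölder ball of smoothness $\beta$. Half-width is measured in units of a scale $\rho_n(x)\asymp n^{-\beta/(2\beta+r)}$. For $\alpha<1/2$ and every $\xi\in[0,1)$, the answers are as follows.

| | $\beta$ not an integer | $\beta$ an integer |
|---|---|---|
| Constants $\lambda$ such that half-width at most $\{\lambda+o_p(1)\}\rho_n$ is compatible with (1.1) | $[\lambda^*,\infty)$ | $(0,\infty)$ |
| Coverage tending to $1-\alpha$ at a proportion $1-\xi$ of points, with width $O_p(\rho_n)$, for every $g$ | impossible | possible |

Here $\lambda^*>0$ is the minimax constant for uniformly valid intervals of fixed length. In particular, when $\beta$ is not an integer, covering 1% of points costs as much as covering all of them uniformly. The same is true of any requirement that can be expressed as a closed convex condition on the distribution of the scaled endpoints and width.

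Hall and Horowitz assumed $2k$ Hölder-continuous derivatives, and their bands have width of order $n^{-2k/(4k+r)}$. The table shows how far their conclusions can be improved.

- At their order of width, $\beta=2k$ is enough. The exceptional set can be null, the coverage exact and the constant arbitrarily small. Over this larger class the order cannot be reduced, and for $\beta<2k$ it cannot be achieved.
- If the Hölder exponent $\gamma\in(0,1)$ is exploited, so that $\beta=2k+\gamma$, the best half-width is $\lambda^*\rho_n$ whatever the value of $\xi$. Exact coverage is then out of reach.

The lower bounds apply to all bands, including bootstrap and other randomised constructions. They concern the worst function in the ball, and do not prevent a band from being narrower at smoother functions. They also use the fact that the exceptional set in (1.1) does not move with $n$. The band that attains $\lambda^*$ is a theoretical benchmark: it is randomised, and it uses the ball, the error variance and the design density.

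### 1.3. Intuition

When $\beta$ is not an integer, perturbations on widely separated scales can be superimposed almost without increasing the Hölder seminorm. A single function can therefore display every admissible local shape, near almost every point, on infinitely many scales. Increasing $n$ amounts to examining these scales in turn. A band that is eventually valid at $x$ must cope with all the shapes. If the shapes are chosen independently, it cannot predict them from other scales or locations.

When $\beta$ is an integer the seminorms of superimposed perturbations add, and the construction fails. Indeed, Rademacher's theorem supplies an extra Taylor term at almost every point. The lower bound in this case needs a different argument, in which perturbations are rationed according to how the band has behaved at earlier sample sizes.

### 1.4. Literature review

Intervals with uniform coverage at one point were studied by Donoho (1994), Low (1997), Cai and Low (2004) and Armstrong and Kolesár (2018, 2020). The benchmark constants used below come from that theory. Our contribution is to show when they also govern (1.1).

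Coverage on average across points goes back to Wahba (1983) and Nychka (1988). The closest lower bounds that we know are those of Cai, Low and Ma (2014), for bands that miss the function on a small set. They concern rates of adaptation, and assume uniformity in the function. Genovese and Wasserman (2008) instead changed the target of the band, while Giné and Nickl (2010), Hoffmann and Nickl (2011) and Bull (2012) removed exceptional functions.

Hall (1992) and Calonico, Cattaneo and Farrell (2018, 2022) obtained asymptotically exact coverage by undersmoothing or bias correction. The band in Section 2.4 is of the type studied by the latter authors, and we merely combine it with Rademacher's theorem.

Lower bounds for a single function, built from perturbations on many scales, appear in Birgé (1986). Brown, Low and Zhao (1997) showed that fixed-function and minimax asymptotics can differ greatly in nonparametric estimation. Our transfer theorem is in the spirit of the almost-everywhere efficiency bounds of Le Cam (1953) and Bahadur (1964); see van der Vaart (1998), Chapter 8. We also use rescaling as in Donoho and Low (1992), and binning as in Brown and Low (1996).

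## 2. Methodology

### 2.1. Model

The data are independent pairs $(X_i,Y_i)$, $1\le i\le n$, with

$$
Y_i=g(X_i)+\varepsilon_i. \tag{2.1}
$$

The errors are $N(0,\sigma^2)$, with $\sigma>0$, and are independent of the design. The region $\mathcal R\subset\mathbb R^r$ is a compact rectangle with Lebesgue measure $|\mathcal R|>0$. The $X_i$ have a density $f_X$ that is continuous and positive on a neighbourhood of $\mathcal R$. These assumptions hold throughout, except where relaxed in Theorem 4.3.

Given $\beta>0$, put $\ell=\lceil\beta\rceil-1$ and $\tau=\beta-\ell\in(0,1]$. For $g\in C^\ell(\mathbb R^r)$ and $M>0$ define

$$
[g]=\max_{|\nu|=\ell}\ \sup_{x\ne y}\frac{|\partial^\nu g(x)-\partial^\nu g(y)|}{|x-y|^\tau},\qquad \mathcal G=\{g:[g]\le M\}.
$$

Thus, for integer $\beta$, the derivatives of order $\beta-1$ are Lipschitz. The natural scales are

$$
h_n(x)=\Big\{\frac{\sigma^2}{M^2nf_X(x)}\Big\}^{1/(2\beta+r)},\qquad \rho_n(x)=Mh_n(x)^\beta. \tag{2.2}
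$$

They satisfy $nf_X(x)h_n(x)^r\rho_n(x)^2=\sigma^2$.

A *band* is a sequence of bounded intervals $\mathcal B_n(x)=[L_n(x),U_n(x)]$, jointly measurable in $x$, the data and an independent randomiser. It may depend on $\beta$, $M$, $\sigma$ and $f_X$. Its width is $|\mathcal B_n(x)|$, and its coverage is $\pi_n(g,x)=P_g\{g(x)\in\mathcal B_n(x)\}$.

Fix $\alpha\in(0,\frac12)$ and $\xi\in[0,1)$. We call $\lambda\ge0$ *attainable* if there is a band such that, for every $g\in\mathcal G$,

$$
\liminf_{n\to\infty}\pi_n(g,x)\ge1-\alpha\quad\text{and}\quad|\mathcal B_n(x)|\le\{2\lambda+o_p(1)\}\rho_n(x) \tag{2.3}
$$

for all $x$ in a subset of $\mathcal R$ of measure at least $(1-\xi)|\mathcal R|$. The subset may depend on $g$.

### 2.2. Properties of uniformly valid intervals

Let $\mathcal F$ be the set of compactly supported $f$ with $[f]\le1$. Write $\|\cdot\|$ for the norm of $L_2(\mathbb R^r)$, and $\mathbb P_f$ for probability in the white noise model

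$$
dY(u)=f(u)\,du+dW(u),\qquad u\in\mathbb R^r. \tag{2.4}
$$

Put $Y(K)=\int K\,dY$. Our benchmark is

$$
\lambda^*=\inf\Big\{\lambda:\ \inf_{f\in\mathcal F}\mathbb P_f(|T-f(0)|\le\lambda)\ge1-\alpha\text{ for some randomised estimator }T\Big\}. \tag{2.5}
$$

Let $q=2\beta/(2\beta+r)$, let $A=\sup\{f(0):f\in\mathcal F,\|f\|\le1\}$, and let $z_p$ be the standard normal $p$-quantile. Then $0<A<\infty$ and

$$
Az_{1-\alpha}^{\,q}\le\lambda^*\le Az_{1-\alpha/2}^{\,q}. \tag{2.6}
$$

These bounds are due to Donoho (1994). A short proof is included in Section A.1.

To allow for limits of intervals, let $E$ be the closure in $[-\infty,\infty]^3$ of

$$
E_0=\{(s_1,s_2,s_2-s_1):-\infty<s_1\le s_2<\infty\}.
$$

The coordinates represent the two endpoints and the width. We metrise $E$ by $\sum_j|\arctan s_j-\arctan s_j'|$. For real $\theta$ write $s-\theta=(s_1-\theta,s_2-\theta,s_3)$, which is jointly continuous in $(s,\theta)$.

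A *rule* is a randomised statistic $S=(S_1,S_2,S_3)$ in model (2.4) with values in $E$. We write $Q_f$ for the distribution of $S-f(0)$ under $\mathbb P_f$.

### 2.3. The algorithm

The following steps turn a rule into a band. Fix $\delta\in(0,\frac12)$ and $x\in\mathcal R$. Put $h=h_n(x)$, $\rho=\rho_n(x)$, $b=1+\delta$ and $u_i=(X_i-x)/h$. We use a smooth, compactly supported $\chi$ with $0\le\chi\le1=\chi(0)$, a bin width $\eta$, and a measurable map $\psi:E\to E_0$. They are chosen in Section A.3, and do not depend on $n$, $g$ or $x$.

*Step 1. Pilot fit.* Among the first $\lceil\delta n\rceil$ observations, use those with $|u_i|\le1$ to fit a polynomial $\hat p(u)$ of degree $\ell$ by least squares.

*Step 2. Binning.* Cover the support of $\chi$ by the cubes $J$ that meet it, from a grid of side $\eta$. For each $J$, average $\{Y_i-\hat p(u_i)\}/(b\rho)$ over the remaining observations with $u_i\in J$. Add independent normal noise to raise the conditional variance of this average to $\eta^{-r}$, and call the result $Z_J$.

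*Step 3. Synthetic white noise.* Take independent white noises $W_1$ and $W_2$. Form $Y^\circ$ from $W_1$ by adding a constant drift on each $J$, chosen so that $\eta^{-r}Y^\circ(1_J)=Z_J$. Put

$$
dY=\chi\,dY^\circ+(1-\chi^2)^{1/2}\,dW_2.
$$

*Step 4. Final band.* Apply the rule to $Y$, put $s=\psi(S)$, and report

$$
[\hat p(0)+b\rho s_1,\ \hat p(0)+b\rho s_2].
$$

If the fit in Step 1 is not unique, or a bin has too few observations for Step 2, report $\{0\}$.

### 2.4. A band for integer smoothness

If $\beta$ is an integer, fit a polynomial of degree $\beta$ by least squares to the data with $|X_i-x|\le b_n$. Here $b_n=cn^{-1/(2\beta+r)}$, and $c>0$ is arbitrary. Write the fitted value at $x$ as $\hat g(x)=\sum_iw_i(x)Y_i$, taking zero weights if the fit is not unique. With any consistent estimator $\hat\sigma$ of $\sigma$, use the endpoints

$$
\hat g(x)\pm z_{1-\alpha/2}\,\hat\sigma\Big\{\sum_iw_i(x)^2\Big\}^{1/2}. \tag{2.7}
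$$

This band requires neither $M$ nor $f_X$.

## 3. Numerical properties

For $r=1$ and $\beta\le1$, the member of $\mathcal F$ with smallest norm subject to $f(0)=a>0$ is $(a-|u|^\beta)_+$. Integration gives

$$
A=\{(\beta+1)(2\beta+1)/(4\beta^2)\}^{\beta/(2\beta+1)}.
$$

Table 1 combines this formula with (2.6) and Corollary 4.1 below.

**Table 1.** Bounds on the infimum of attainable $\lambda$, rounded outwards, for $r=1$, $\alpha=0.05$ and any $\xi<1$.

| $\beta$ | 0.25 | 0.50 | 0.75 | 0.99 | 1 |
|---|---|---|---|---|---|
| Lower bound | 1.65 | 1.68 | 1.64 | 1.59 | 0 |
| Upper bound | 1.76 | 1.85 | 1.83 | 1.80 | 0 |

The constant stays bounded away from zero as $\beta\uparrow1$, and drops to zero at $\beta=1$.

## 4. Theoretical properties

### 4.1. Transfer theorems

Given a band, let $\mu_n(g,x)$ be the distribution under $P_g$ of

$$
\rho_n(x)^{-1}\big(L_n(x)-g(x),\ U_n(x)-g(x),\ |\mathcal B_n(x)|\big).
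$$

The probability measures on $E$ form a compact space under the Wasserstein distance $d$ of order 1, which metrises weak convergence. Let $\Lambda(g,x)$ be the set of limit points of $\mu_n(g,x)$ as $n\to\infty$. It is nonempty and compact.

Our main result says that the behaviour of a band at one typical function and one typical point includes the behaviour of a single rule at every function.

**Theorem 4.1.** *Suppose that $\beta$ is not an integer. There is a probability distribution $\Pi$ on $\mathcal G$, depending only on $\beta$, $r$ and $M$, with the following property. For every band, for $\Pi$-almost every $g$ and almost every $x\in\mathcal R$, there is a rule such that*

$$
Q_f\in\Lambda(g,x)\quad\text{for all }f\in\mathcal F. \tag{4.1}
$$

The algorithm in Section 2.3 provides a converse.

**Theorem 4.2.** *Suppose that $\beta$ is not an integer, and let $\mathcal K$ be a nonempty, closed, convex set of probability measures on $E$. The following are equivalent.*

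*(i) There is a band such that, for every $g\in\mathcal G$, the set $\{x\in\mathcal R:\Lambda(g,x)\subset\mathcal K\}$ has positive measure.*

*(ii) There is a rule such that $Q_f\in\mathcal K$ for all $f\in\mathcal F$.*

*(iii) There is a band such that $\sup_{g\in\mathcal G}\sup_{x\in\mathcal R}d\{\mu_n(g,x),\mathcal K\}\to0$.*

### 4.2. Integer smoothness

**Theorem 4.3.** *Suppose that $\beta$ is an integer and $g\in\mathcal G$. The errors may have any common distribution with mean zero and variance $\sigma^2\in(0,\infty)$. For almost every $x\in\mathcal R$, the band (2.7) satisfies $\pi_n(g,x)\to1-\alpha$ and*

$$
|\mathcal B_n(x)|=\{1+o_p(1)\}\,2z_{1-\alpha/2}\,\sigma\Big\{\frac{D}{c^rf_X(x)}\Big\}^{1/2}n^{-\beta/(2\beta+r)}, \tag{4.2}
$$

*where $D>0$ depends only on $\beta$ and $r$.*

Since $c$ is arbitrary, one might hope to let it diverge at a rate chosen from the data. The next result shows that neither this nor any other method can reduce the order of width for all $g$.

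**Theorem 4.4.** *Let $\beta>0$, integer or not, and let the errors be Gaussian. For every band there is a $g\in\mathcal G$ such that, for almost every $x\in\mathcal R$,*

$$
|\mathcal B_n(x)|=o_p\{\rho_n(x)\}\quad\text{implies}\quad\liminf_{n\to\infty}\pi_n(g,x)=0.
$$

### 4.3. Consequences for width and coverage error

In the following corollaries the model is that of Section 2.1, $\alpha<\frac12$, and $\xi\in[0,1)$ is arbitrary.

**Corollary 4.1.** *If $\beta$ is not an integer, then $\lambda$ is attainable if and only if $\lambda\ge\lambda^*$. In this case there is a band with nonrandom half-width $\{\lambda^*+o(1)\}\rho_n(x)$ such that*

$$
\liminf_{n\to\infty}\ \inf_{g\in\mathcal G}\ \inf_{x\in\mathcal R}\pi_n(g,x)\ge1-\alpha. \tag{4.3}
$$

*If $\beta$ is an integer, then $\lambda$ is attainable if and only if $\lambda>0$.*

**Corollary 4.2.** *If $\beta$ is not an integer, then for every band, for $\Pi$-almost every $g$ and almost every $x\in\mathcal R$,*

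$$
|\mathcal B_n(x)|=O_p\{\rho_n(x)\}\ \text{ and }\ \pi_n(g,x)\to p\quad\text{imply}\quad p=0.
$$

*Hence a band that has width $O_p(\rho_n)$ and coverage tending to $1-\alpha$, at a proportion at least $1-\xi$ of points for each $g\in\mathcal G$, exists if and only if $\beta$ is an integer.*

For noninteger $\beta$, then, the coverage of a valid rate-optimal band has no limit at these $(g,x)$. It must keep oscillating as $n$ increases.

For one-sided bands the constant is explicit in terms of $A$. It is the constant that Armstrong and Kolesár (2018) obtained under uniform coverage.

**Corollary 4.3.** *Suppose that $\beta$ is not an integer, and replace (2.3) by*

$$
\liminf_nP_g\{L_n(x)\le g(x)\}\ge1-\alpha,\qquad\liminf_nP_g\{L_n(x)\ge g(x)-\lambda\rho_n(x)\}\ge\tfrac12.
$$

*Then the infimum of attainable $\lambda$ is $2A(z_{1-\alpha}/2)^q$.*

## Appendix A: Proofs

### A.1. Proof of (2.6)

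A bounded, compactly supported kernel that reproduces polynomials of degree $\ell$ gives $|f(0)|\le C([f]+\|f\|)$. So $A<\infty$, and clearly $A>0$. The map $f\mapsto a^\beta f(\cdot/a)$ preserves $\mathcal F$ and multiplies the norm by $a^{\beta+r/2}$. Hence

$$
\sup\{f(0):f\in\mathcal F,\ \|f\|\le t\}=At^q. \tag{A.1}
$$

Let $T$ and $\lambda$ be as in (2.5), and suppose that $f(0)>\lambda$. The sign of $T$ tests $-f$ against $f$ with both error probabilities at most $\alpha$. The Neyman–Pearson lemma gives $\|f\|\ge z_{1-\alpha}$, and the lower bound follows from (A.1).

On the span of $\mathcal F$, (A.1) gives $|f(0)|\le At^q\max([f],\|f\|/t)$. Apply the Hahn–Banach theorem in the product of the two normed spaces. This yields $K\in L_2$ and $B\ge0$ with

$$
\sup_{f\in\mathcal F}\Big|\int Kf-f(0)\Big|\le B,\qquad B+t\|K\|\le At^q. \tag{A.2}
$$

Taking $t=z_{1-\alpha/2}$ and $T=Y(K)$ gives the upper bound. ∎

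### A.2. Proof of Theorem 4.1

*Step 1. Construction of $\Pi$.* Choose smooth, compactly supported functions $f_0=0$, $f_1\neq0$, $f_2,\dots$, with $[f_m]<1$, that are dense in $\mathcal F$ for the norm $\|\cdot\|+\|\cdot\|_\infty$. This is possible by mollification, shrinkage and separability.

For $k\ge1$ put $\gamma_k=\max_{m\le k}[f_m]\in(0,1)$, and consider functions of the form

$$
u\mapsto\sum_{z\in\mathbb Z^r}f_{m_z}(u-D_kz),\qquad m_z\in\{0,\dots,k\}. \tag{A.3}
$$

If $D_k$ is large enough, the summands have disjoint supports and every such function has seminorm at most $\gamma_k$. Indeed, a difference quotient involving two summands is $O(D_k^{-\tau})$.

The derivatives of (A.3) of orders $\ell$ and $\ell+1$ are bounded, uniformly in the $m_z$. So the quotient defining the seminorm, for two points at distance $t$, is at most

$$
H_k(t)=\min(\gamma_k,\ C_kt^{1-\tau},\ C_kt^{-\tau}).
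$$

Because $0<\tau<1$, $H_k(t)$ tends to zero both as $t\to0$ and as $t\to\infty$. This is the only place where we need $\beta$ not to be an integer.

Give each level $j\ge1$ a type $k(j)$, so that every positive integer occurs infinitely often. Choose $a_j\downarrow0$ inductively so that

$$
\sup_{t>0}\sum_{i\le j}H_{k(i)}(t/a_i)<1\quad\text{for every }j. \tag{A.4}
$$

For the induction step, choose $t_0$ such that the sum over $i<j$ is at most $(1-\gamma_{k(j)})/2$ for $t\le t_0$. For $t>t_0$, the new term tends uniformly to zero as $a_j\to0$. So every sufficiently small $a_j$ works.

Let $V_j$ be uniform on $[0,1)^r$, and let the marks $m_{j,z}$ be uniform on $\{0,\dots,k(j)\}$, all independently. Define

$$
c_{j,z}=a_jD_{k(j)}(z+V_j),\qquad v_j(y)=Ma_j^\beta\sum_zf_{m_{j,z}}\Big(\frac{y-c_{j,z}}{a_j}\Big),\qquad g=\sum_jv_j.
$$

We take $a_j$ small enough that the derivatives of $v_j$ of order at most $\ell$ are bounded by $2^{-j}$. Then $g\in\mathcal G$ by (A.4). Let $\Pi$ be the distribution of $g$. Write $\omega$ for the collection of all shifts and marks, and $\Pr$ for its distribution.

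*Step 2. Changing one mark.* Fix a band, a point $x\in\mathcal R$ and a type $k$. In this step $j\to\infty$ through levels of type $k$.

Let $c_j$ be the centre $c_{j,z}$ nearest to $x$. For $m\le k$, let $\omega^{j,m}$ be obtained from $\omega$ by resetting the mark at that centre to $m$, and let $g^{j,m}$ be the resulting function. The distribution of $\omega^{j,m}$ is that of $\omega$ conditional on an event of probability $1/(k+1)$. Therefore

$$
\Pr(\omega^{j,m}\in\cdot\,)\le(k+1)\Pr(\omega\in\cdot\,). \tag{A.5}
$$

Let $n_j$ be the least $n$ with $h_n(x)\le a_j$, so that $h_{n_j}(x)/a_j\to1$. By compactness, $d\{\mu_{n_j}(g,x),\Lambda(g,x)\}\to0$ for every $g$. By (A.5), it follows that

$$
d\{\mu_{n_j}(g^{j,m},x),\Lambda(g^{j,m},x)\}\to0\quad\text{in probability}. \tag{A.6}
$$

Next regard $\Lambda(g,x)$ as a random element of the space of nonempty compact sets of measures. This space is compact under the Hausdorff distance $d_H$. Joint measurability in $(\omega,x)$ follows from the identity $d(\mu,\Lambda)=\liminf_nd(\mu,\mu_n)$.

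Given $\delta>0$, there is a random set $\Lambda'$, depending on finitely many levels only, such that $\Pr[d_H\{\Lambda(g,x),\Lambda'\}>\delta]<\delta$. To obtain it, partition the space into finitely many sets of small diameter, and approximate their preimages by events depending on finitely many levels.

For large $j$, resetting a mark at level $j$ leaves $\Lambda'$ unchanged. So (A.5) gives

$$
\Pr\big[d_H\{\Lambda(g^{j,m},x),\Lambda(g,x)\}>2\delta\big]\le(k+2)\delta.
$$

Combining this with (A.6), we find that

$$
\Delta_j:=\max_{m\le k}d\{\mu_{n_j}(g^{j,m},x),\Lambda(g,x)\}\to0\quad\text{in probability}.
$$

Take a nonrandom subsequence along which the convergence is almost sure. The events $\{|x-c_j|\le a_j/k\}$ are independent and have a common positive probability. Almost surely, infinitely many of them occur along the subsequence. Thus, almost surely,

$$
\text{for every }k\text{ there is a level }j\ge k\text{ of type }k\text{ with }\ \Delta_j\le1/k\ \text{ and }\ |x-c_j|\le a_j/k. \tag{A.7}
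$$

By Fubini's theorem, for almost every $\omega$, (A.7) holds at almost every $x$.

*Step 3. Extracting a rule.* Fix such a pair $(\omega,x)$, and for each $k$ let $j$ be a level given by (A.7). Write $n=n_j$, $g_k=g^{j,0}$ and $t_k=(x-c_j)/a_j$, so that $t_k\to0$. For $m\le k$,

$$
g^{j,m}=g_k+v_{k,m},\qquad v_{k,m}(y)=Ma_j^\beta f_m\Big(\frac{y-x}{a_j}+t_k\Big).
$$

Define $v_{k,m}$ by the same formula for $m>k$, and put

$$
S^{(k)}=\frac{(L_n(x)-g_k(x),\ U_n(x)-g_k(x),\ |\mathcal B_n(x)|)}{\rho_n(x)},\qquad W_{k,m}=\frac1{\sigma^2}\sum_iv_{k,m}(X_i)\{Y_i-g_k(X_i)\}.
$$

Under $P_{g_k}$ and given the design, the $W_{k,m}$ are centred and jointly normal. Their covariances are $\sigma^{-2}\sum_iv_{k,m}(X_i)v_{k,m'}(X_i)$. These converge in probability to $\int f_mf_{m'}$, by (2.2), continuity of $f_X$ and $na_j^r\to\infty$. In particular,

$$
\log(dP_{g^{j,m}}/dP_{g_k})=W_{k,m}-\tfrac12\|f_m\|^2+o_p(1).
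$$

By tightness, $(S^{(k)},(W_{k,m})_m)$ converges in distribution in $E\times\mathbb R^{\mathbb N}$ along a subsequence. The second component of the limit is distributed as $(Y(f_m))_m$ under $\mathbb P_0$. Define a rule by drawing $S$ from the conditional distribution of the first component given the second, evaluated at $(Y(f_m))_m$.

We use Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) in the following form. If a statistic and a likelihood ratio converge jointly to $(S,V)$ under the null distributions, and $V$ has mean 1, then under the alternatives the statistic converges to the distribution of $S$ reweighted by $V$. Here

$$
V=\exp\{Y(f_m)-\tfrac12\|f_m\|^2\}=d\mathbb P_{f_m}/d\mathbb P_0.
$$

Also $v_{k,m}(x)/\rho_n(x)\to f_m(0)$. Hence $\mu_n(g^{j,m},x)\to Q_{f_m}$ for each $m$, along the subsequence.

Since $\Delta_j\le1/k$ and $\Lambda(g,x)$ is closed, $Q_{f_m}\in\Lambda(g,x)$. Finally, $f\mapsto Q_f$ is continuous for $\|\cdot\|+\|\cdot\|_\infty$, because the total variation distance between $\mathbb P_f$ and $\mathbb P_{f'}$ is at most $\|f-f'\|$. Density of the $f_m$ gives (4.1). ∎

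### A.3. Proof of Theorem 4.2

Theorem 4.1 shows that (i) implies (ii), and (iii) clearly implies (i). Assume (ii), and apply the algorithm of Section 2.3 to the given rule.

*The pilot fit.* Put $f(u)=\{g(x+hu)-\hat p(u)\}/\rho$, so that $[f]\le1$. The following statements hold uniformly in $g\in\mathcal G$ and $x\in\mathcal R$:

- the normalised Gram matrix in Step 1 converges in probability to a positive definite matrix;
- the remainder after the Taylor polynomial of degree $\ell$ of $g(x+hu)/\rho$ is bounded on $|u|\le1$;
- by (2.2), the errors contribute $O_p(\delta^{-1/2})$ to the coefficients of $\hat p/\rho$.

Hence there is a constant $C_1=C_1(\delta)$ such that, for large $n$ and with probability at least $1-\delta$,

$$
|\partial^\nu f(u)|\le C_1(1+|u|)^{\beta-|\nu|}\quad\text{for all }u\text{ and }|\nu|\le\ell. \tag{A.8}
$$

Here we bound the derivatives at the origin first, and then use $[f]\le1$.

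*The cutoff.* We claim that $\chi$ can be chosen so that $[\chi f]\le b$ whenever $[f]\le1$ and (A.8) holds. Take $\chi(u)=\chi_0\{\kappa\log(1+|u|^2)\}$, where $\chi_0$ is smooth and compactly supported, $0\le\chi_0\le1=\chi_0(0)$, and $0<\kappa<1$. Then

$$
|\partial^\nu\chi(u)|\le C\kappa(1+|u|)^{-|\nu|}\quad\text{for }1\le|\nu|\le\ell+1,
$$

with constants that do not depend on $\kappa$.

For $|\nu|=\ell$, Leibniz's rule and (A.8) give $\partial^\nu(\chi f)=\chi\,\partial^\nu f+R_\nu$, where $|\nabla R_\nu(u)|\le C\kappa(1+|u|)^{\tau-1}$. Integrating along a segment gives $|R_\nu(u)-R_\nu(u')|\le C\kappa|u-u'|^\tau$.

If $|u'|\le|u|$, then, since $\chi$ is radial,

$$
|\chi(u)-\chi(u')|\le C\kappa\log\frac{1+|u|}{1+|u'|}\le C\kappa\frac{|u-u'|^\tau}{(1+|u'|)^\tau}.
$$

With (A.8) this shows that

$$
|\chi(u)\partial^\nu f(u)-\chi(u')\partial^\nu f(u')|\le(1+C\kappa)|u-u'|^\tau.
$$

The claim follows on taking $\kappa$ small. Consequently $f^*=\chi f/b\in\mathcal F$, and $f^*(0)=f(0)/b$.

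*The synthetic data.* On each cube $J$, let $\bar f$ equal the average of the $f(u_i)$ over the observations used for that cube in Step 2. Functions satisfying $[f]\le1$ and (A.8) are equicontinuous on bounded sets. We may therefore fix $\eta$ so that $\|\chi(\bar f-f)\|\le\delta$ for all of them.

By (2.2), the averages in Step 2 have conditional variances

$$
\frac{1+o_p(1)}{b^2(1-\delta)}\,\eta^{-r},
$$

uniformly in $x$. Since $b^2(1-\delta)>1$, that step can be carried out with probability tending to 1. Given the pilot data and the design, $Y$ then follows model (2.4) with signal $\chi\bar f/b$. On the event (A.8), its distribution is within $\delta$ of $\mathbb P_{f^*}$ in total variation.

*The band.* By compactness, we may choose $\psi$ with finitely many values so that $\psi(s)-\theta$ is within $\delta$ of $s-\theta$ for all $s\in E$ and $|\theta|\le C_1$.

After centring at $g(x)$ and division by $\rho$, the reported interval corresponds to $b\{\psi(S)-f^*(0)\}$. Multiplication by $b$ moves each point of $E$ by at most $3\delta$. Thus, for large $n$ and outside an event of probability at most $2\delta$, the conditional distribution of this vector is within $C_2\delta$ of $Q_{f^*}\in\mathcal K$, where $C_2$ is an absolute constant.

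The function $d(\cdot,\mathcal K)$ is bounded, continuous and convex. Averaging over the pilot data and the design gives

$$
\limsup_n\ \sup_{g,x}\,d\{\mu_n(g,x),\mathcal K\}\le C_3\delta,
$$

with $C_3$ absolute. Letting $\delta$ decrease to zero sufficiently slowly with $n$ proves (iii). ∎

### A.4. Proof of Theorem 4.3

Rademacher's theorem states that a Lipschitz function on $\mathbb R^r$ is differentiable almost everywhere. Fix an $x$ at which all derivatives of $g$ of order $\beta-1$ are differentiable. By Taylor's theorem, $g(y)=p_x(y)+o(|y-x|^\beta)$ for a polynomial $p_x$ of degree at most $\beta$.

The normalised Gram matrix converges in probability to a positive definite matrix. Hence, with probability tending to 1, the weights reproduce polynomials of degree $\beta$. Moreover,

$$
\max_i|w_i|=O_p\{(nb_n^r)^{-1}\},\qquad\sum_i|w_i|=O_p(1),\qquad nb_n^r\sum_iw_i^2\to D/f_X(x)
$$

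in probability. This gives (4.2).

The conditional bias is $\sum_iw_i\{g(X_i)-p_x(X_i)\}=o_p(b_n^\beta)$. For fixed $c$ it is negligible relative to $(\sum_iw_i^2)^{1/2}$. Since $\max_iw_i^2/\sum_iw_i^2\to0$ in probability, Lindeberg's theorem applies conditionally on the design. Slutsky's lemma gives $\pi_n(g,x)\to1-\alpha$. ∎

### A.5. Proof of Theorem 4.4

We construct $g$ at random, in stages $i=1,2,\dots$. Each stage has a type $k$, and every type $k\ge1$ occurs infinitely often. Stage $i$ uses a nonrandom sample size $n_i$ and a grid of closed cubes of side $t_i=n_i^{-1/(2\beta+r)}$. We ignore the null set of points lying on faces of these cubes.

*Step 1. Bumps.* For type $k$, put $\delta_k=2^{-k}$. Choose a smooth $\phi_k$, compactly supported in $(0,1)^r$, with $0\le\phi_k\le1$ and $\phi_k=1$ on a set of measure at least $1-\delta_k$. On a cube $J=y_J+t_i[0,1]^r$, a bump of type $k$ is the function

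$$
y\mapsto V_J\,a_kt_i^\beta\,\phi_k\{(y-y_J)/t_i\},\qquad V_J\in[0,1].
$$

The *flat part* of $J$ is the set where the last factor equals 1. Choose $a_k>0$ so small that

$$
2a_k[\phi_k]\le2^{-k}M,\qquad a_k\big(\sup_{\mathcal R}f_X\big)^{1/2}\le\sigma\delta_k. \tag{A.9}
$$

By Pinsker's inequality, adding one such bump inside $\mathcal R$ changes the distribution of $n_i$ observations by at most $\delta_k$ in total variation.

*Step 2. Construction.* Start with $g_0=0$. Suppose that stage $i$ has type $k$, and put $\delta=\delta_k$ and $e_i=\delta a_kt_i^\beta$.

Let $O_i$ be the part of $\mathcal R$ outside all cubes activated at earlier stages of type $k$. Let $m_i(x)$ be the number of those earlier stages at which $x$ was declared wide, in the sense defined below. Put

$$
p_i(x)=\delta\,2^{-m_i(x)}\,I(x\in O_i).
$$

On each grid cube contained in $O_i$, let $\bar p_i$ equal the average of $p_i$ over that cube. Elsewhere let $\bar p_i=0$.

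Given the past, activate the cubes independently, with probabilities given by $\bar p_i$. Form $g_i$ by adding to $g_{i-1}$ a bump on each active cube, with independent uniform heights $V_J$.

Let $g_{i,x}$ be $g_i$ with the stage-$i$ bump on the cube containing $x$ removed, if there is one. Declare $x$ *wide* at stage $i$ if

$$
P_{g_{i,x}}\{|\mathcal B_{n_i}(x)|>e_i\}>\delta. \tag{A.10}
$$

Given the past, both $g_{i,x}$ and this declaration are independent of the activation and height of the cube containing $x$.

It remains to choose $n_i$. The function $p_i$ is determined before $n_i$ is chosen. The boundary of $O_i$ is null, and averages over shrinking grids converge in $L_1$. By dominated convergence, we can take $n_i$ so large that

$$
\mathbb E\int|\bar p_i-p_i|\le\delta2^{-i}, \tag{A.11}
$$

where $\mathbb E$ refers to the randomness of the construction. We also make the $n_i$ increase so quickly that the derivatives of $g_i-g_{i-1}$ of order at most $\ell$ are bounded by $2^{-i}$, and that $g=\lim g_i$ satisfies

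$$
\|g-g_i\|_\infty\le\min(e_i,\ \sigma\delta n_i^{-1/2})\quad\text{for every }i. \tag{A.12}
$$

In particular, at sample size $n_i$ the distributions $P_g$ and $P_{g_i}$ differ by at most $\delta/2$ in total variation.

Bumps of the same type have disjoint supports, so their sum has seminorm at most $2a_k[\phi_k]$. Summing over $k$ and using (A.9) shows that $g\in\mathcal G$.

*Step 3. Points that are never activated.* Fix $k$, let $\sum_i$ run over stages of type $k$, and let $\mathcal A_k$ be the union of the active cubes of that type. By (A.11),

$$
\mathbb E\int\sum_ip_i\le\mathbb E|\mathcal A_k|+\delta<\infty.
$$

So, almost surely, $\sum_ip_i(x)<\infty$ for almost every $x$. If such an $x$ lies in $\mathcal R\setminus\mathcal A_k$, then $m_i(x)\to\infty$, and $g_{i,x}=g_i$ at each stage of type $k$. By (A.10) and (A.12),

$$
P_g\{|\mathcal B_{n_i}(x)|>\delta a_kt_i^\beta\}>\delta/2
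$$

for infinitely many $i$ of type $k$. The width at $x$ is therefore not $o_p\{\rho_n(x)\}$.

*Step 4. Points that are activated.* For $x\in\mathcal A_k$, let $i_k(x)$ be the unique stage of type $k$ at which its cube is active. We split $\mathcal A_k$ into three parts.

First, the points outside the flat parts have measure at most $\delta|\mathcal R|$.

Second, consider the points that are wide at the stage when they are activated. The counter $m_i(x)$ increases after each wide stage, so

$$
\sum_ip_i(x)\,I(x\text{ is wide at stage }i)\le2\delta.
$$

By conditional independence and (A.11), these points have expected measure at most $2\delta|\mathcal R|+\delta$.

Third, suppose that $x$ lies in the flat part of a cube $J$ activated at stage $i$, and is not wide at that stage. By (A.9) and (A.12),

$$
\pi_{n_i}(g,x)\le P_{g_{i,x}}\big[\operatorname{dist}\{g_{i,x}(x)+V_Ja_kt_i^\beta,\ \mathcal B_{n_i}(x)\}\le e_i\big]+2\delta.
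$$

For a given interval of length at most $e_i$, the values of $V_J$ satisfying the inequality in brackets have measure at most $3\delta$. Longer intervals have probability at most $\delta$, because (A.10) fails. So the right-hand side, averaged over $V_J$, is at most $6\delta$.

Adding the three contributions gives

$$
\mathbb E\int_{\mathcal A_k}\pi_{n_{i_k(x)}}(g,x)\,dx\le(9|\mathcal R|+1)2^{-k}.
$$

These bounds are summable in $k$. Hence, almost surely, $\liminf_n\pi_n(g,x)=0$ for almost every $x\in\bigcap_k\mathcal A_k$. By Step 3, at almost every other point of $\mathcal R$ the width is not $o_p\{\rho_n(x)\}$. Almost every realisation of $g$ therefore has the stated property. ∎

### A.6. Proof of Corollary 4.1

For integer $\beta$, every $\lambda>0$ is attainable by Theorem 4.3 with $c$ large. Theorem 4.4 excludes $\lambda=0$.

Now suppose that $\beta$ is not an integer and that $\lambda$ is attainable. Since $\xi<1$, there is a pair $(g,x)$ at which both (2.3) and the conclusion of Theorem 4.1 hold. By the portmanteau theorem, every $\mu\in\Lambda(g,x)$ satisfies $\mu(s_1\le0\le s_2)\ge1-\alpha$ and $\mu(s_3\le2\lambda)=1$. The rule in (4.1) therefore satisfies

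$$
\mathbb P_f\{S_1\le f(0)\le S_2,\ S_3\le2\lambda\}\ge1-\alpha\quad\text{for all }f\in\mathcal F.
$$

On this event $S_1$ and $S_2$ are finite, and $S_2-S_1=S_3$. Let $T$ be their midpoint when both are finite, and zero otherwise. Then (2.5) gives $\lambda\ge\lambda^*$.

Conversely, let $\lambda^*<\lambda'<\lambda$, and take an estimator $T$ satisfying the condition in (2.5) for $\lambda'$. Apply Theorem 4.2 to the rule $(T,T,0)$ and the set

$$
\mathcal K=\{\mu:\mu(|s_1|\le\lambda')\ge1-\alpha\}.
$$

Let $L_n$ be the lower endpoint of the band in (iii). Integrating a Lipschitz function lying between the indicators of $\{|s_1|\le\lambda'\}$ and $\{|s_1|\le\lambda\}$ shows that $L_n(x)\pm\lambda\rho_n(x)$ satisfies (4.3). Finally, let $\lambda$ decrease to $\lambda^*$ sufficiently slowly with $n$. ∎

### A.7. Proof of Corollary 4.2

Take $(g,x)$ and a rule as in Theorem 4.1. Suppose that the width is $O_p\{\rho_n(x)\}$ and that $\pi_n(g,x)\to p$. By the portmanteau theorem and (4.1), for every $f\in\mathcal F$,

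$$
\mathbb P_f(S_3=\infty)=0,\qquad\mathbb P_f\{S_1<f(0)<S_2\}\le p\le\mathbb P_f\{S_1\le f(0)\le S_2\}.
$$

Let $\theta$ be a real number that is not an atom of $S_1$ or $S_2$ under $\mathbb P_0$. The measures $\mathbb P_f$, $f\in L_2$, are mutually absolutely continuous. Hence

$$
\mathbb P_f(S_1\le\theta\le S_2)=p \tag{A.13}
$$

for every $f\in\mathcal F$ with $f(0)=\theta$.

We now use the classical analyticity argument for exponential families. A sufficiently wide bump gives a smooth, compactly supported $f_\theta$ with $f_\theta(0)=\theta$ and $[f_\theta]<1$. Let $v$ be smooth and compactly supported, with $v(0)=0$. The function

$$
t\mapsto\mathbb P_{f_\theta+tv}(S_1\le\theta\le S_2)
$$

is analytic on the real line, and equals $p$ near zero. So it equals $p$ at $t=1$.

Thus (A.13) holds for every smooth, compactly supported $f$ with $f(0)=\theta$. Such functions can have arbitrarily small $L_2$ norm, and so $\mathbb P_0(S_1\le\theta\le S_2)=p$. Letting $\theta\to\infty$, avoiding the countably many atoms, gives

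$$
p=\mathbb P_0(S_1<\infty,\ S_2=\infty)\le\mathbb P_0(S_3=\infty)=0.
$$

The final assertion follows from this and Theorem 4.3. ∎

### A.8. Proof of Corollary 4.3

If $\lambda$ is attainable, the argument in Section A.6 gives a rule with

$$
\mathbb P_f\{S_1\le f(0)\}\ge1-\alpha,\qquad\mathbb P_f\{S_1\ge f(0)-\lambda\}\ge\tfrac12\qquad\text{for all }f\in\mathcal F. \tag{A.14}
$$

If $2f(0)>\lambda$, the event $\{S_1>-f(0)\}$ has probability at most $\alpha$ under $-f$, and at least $\frac12$ under $f$. The Neyman–Pearson lemma gives $2\|f\|\ge z_{1-\alpha}$. By (A.1), $\lambda\ge2A(z_{1-\alpha}/2)^q$.

Conversely, take $t=z_{1-\alpha}/2$ in (A.2). The rule with $S_3=0$ and

$$
S_1=S_2=Y(K)-B-z_{1-\alpha}\|K\|
$$

satisfies (A.14) with $\lambda=2At^q$. Condition (A.14) says that $Q_f$ lies in a closed convex set, so Theorem 4.2 applies. Lowering the resulting $L_n(x)$ by $\delta\rho_n(x)$ shows that $2At^q+2\delta$ is attainable for every $\delta>0$. ∎
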